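\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\view}{\mathrm{view}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\fst}{\mathrm{fst}}
\newcommand{\snd}{\mathrm{snd}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Men}{\mathrm{Men}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}

\title{Bounded memory or undecidability: a dichotomy for\\
safety tasks in alternating-time temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

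\begin{document}
\maketitle

\begin{abstract}
In $ATL$ with incomplete information, finite memory is weaker than perfect recall, and model-checking is undecidable for both. We determine which safety specifications are responsible. We fix a \emph{task}, consisting of a regular safety condition for a coalition and a partial order that says which members observe more than which others, and we let a finite environment vary. The environment's moves and the observations do not depend on the coalition's actions, but the environment may dictate those actions and insert publicly visible idle rounds. Every task is then of one of two kinds. Suppose the coalition can pass from any correct plan to any other in a bounded number of steps, each changing only one player and those above that player. Then an elementary amount of memory is as good as perfect recall, and model-checking is decidable. Otherwise, model-checking is undecidable for every semantics between finite memory and perfect recall, and some game can be won only by storing a number of bits linear in the number of rounds. The criterion itself is semi-decidable but not decidable.
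\end{abstract}

\section{Introduction}

Model-checking the alternating-time temporal logic $ATL$ is undecidable when the players have incomplete information and perfect recall \cite{AHK02,DT11}. Vester \cite{Ves13} introduced bounded-memory and finite-memory semantics in order to trade strategic ability against complexity. He showed that already for the safety formula $\coal{\{1,2\}}\mathbf{G}\neg p$, finite memory is strictly weaker than perfect recall and model-checking remains undecidable. One construction gives both facts. It forces two players who observe different things to produce the same symbols at the same time. This raises three questions. Which specifications behave in this way? Do the need for infinite memory and undecidability always come together? Is there a specification for which restricting to finite memory does buy decidability?

We answer these questions for regular safety specifications and any number of players. We split a game into a \emph{task}, which says what the coalition must do and how its members are ordered by information, and a \emph{scenario}, which says what can happen and who observes it. A scenario does not react to the coalition's actions, but it may dictate them and may contain publicly visible idle rounds. Every instance of $\coal{P}\mathbf{G}\neg p$ can be split in this way. We fix the task, let the scenario vary, and prove that the following are equivalent.
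\begin{enumerate}
\item Finite memory and perfect recall win the same scenarios.
\item Model-checking with finite-memory semantics is decidable.
\item Model-checking with perfect recall semantics is decidable.
\item The task is \emph{flexible}, a combinatorial property given in Definition~\ref{def:flexible}.
\end{enumerate}
For a flexible task, a memory bound elementary in the size of the scenario suffices. For any other task there is a winnable scenario in which the coalition must store $t$ bits after $t+1$ rounds, which is within a constant factor of storing everything. Thus no task has an intermediate worst-case memory requirement.

Most work on the decidability frontier restricts the information and lets the specification vary. This includes hierarchical information \cite{PR79,PR90,BMB15}, the information fork criterion \cite{FS05} and the recent classification of message adversaries for two processes \cite{BBF26}. Particular classes of specifications are studied in \cite{MT01,CHOP13}. Our theorem classifies each single pair of an order and a safety specification. Hierarchical information is the case in which the order is linear.

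The closest earlier result is due to Cuvelier and Morvan \cite{CM26,Mor25}. For a finite structure $\mathbf B$, they show that homomorphism and regular homomorphism from automatic structures to $\mathbf B$ are decidable, and coincide, exactly when $\mathbf B$ has finite duality. In game terms, this concerns a single decision taken after a phase of observation. Our players decide online, forever, and may be partially ordered. Flexibility is modelled on the characterisation of finite duality by linked projections in \cite{LLT07}. Our hardness proof adapts the plan of \cite{CM26,Mor25}, and its chains of indistinguishable histories are as in \cite{BB15}. The main new work is the positive half, where we construct cores of infinite systems while bounding their width. Cores and retractions were used for games in \cite{BKP11,BMR16}, and one of our steps uses the coordinator idea of \cite{NMT13}.

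\section{Concurrent game structures, tasks and scenarios}

We use the models and semantics of \cite{Ves13}. A concurrent game model with incomplete information (iCGM) has finitely many states, players and actions. It specifies the legal actions of each player in each state, a transition function and a labeling by propositions. Each player $j$ has an equivalence $\sim_j$ on states, and has the same legal actions in equivalent states.

A perfect recall strategy ($R$) maps the sequence of $\sim_j$-classes seen so far to a legal action. It is a $k$-memory strategy ($F_k$) if it is computed by a deterministic transducer with $k$ states, which in each round reads the current class, outputs an action and updates its state. It is a finite-memory strategy ($F$) if this holds for some $k$. For $Y\in\{F_k,F,R\}$ we write $\M,s\models_{iY}\coal{P}\mathbf G\neg p$ if the members of $P$ have strategies of type $Y$ that avoid $p$ on all outcomes from all states that some member cannot distinguish from $s$.

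\begin{definition}
A \emph{task} $\T$ consists of
\begin{itemize}
\item a finite non-empty partially ordered set $(P,\le)$ of players,
\item for each $i\in P$ a finite non-empty set $A_i$ of actions, where we write $A=\prod_{i\in P}A_i$,
\item for each $i\in P$ a family $\Men_i$ of non-empty subsets of $A_i$, called \emph{menus}, that includes all singletons,
\item a finite non-empty set $C$ of \emph{colours},
\item a non-empty, prefix-closed, regular language $L\subseteq (C\times A)^*$.
\end{itemize}
\end{definition}

The relation $i\le j$ means that $j$ observes everything that $i$ observes. Colours stand for facts about the environment and need not be visible to anybody. The coalition has to stay in $L$.

\begin{definition}
A \emph{scenario} $\Sc$ for $\T$ is a finite directed graph without dead ends, with an initial vertex $s_0$ and an equivalence $\sim_i$ on vertices for each $i\in P$. Every vertex is either \emph{idle}, or carries a colour and a menu from $\Men_i$ for each $i$. We require that
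\begin{itemize}
\item if $i\le j$ and $s\sim_j s'$, then $s\sim_i s'$,
\item if $s\sim_i s'$, then both vertices are idle or both carry the same menu for $i$,
\item $s_0$ is idle, has no incoming edge and is alone in each of its classes.
\end{itemize}
\end{definition}

A task and a scenario define an iCGM $\M(\T,\Sc)$ whose players are the members of $P$ and the environment. Let $Q$ be the state set of the minimal deterministic automaton for $L$, with initial state $q_0$. The states of the model are the pairs $(s,q)$ reachable from $(s_0,q_0)$. In $(s,q)$ the environment picks a successor of $s$. If $s$ is not idle, each $i\in P$ picks an action from its menu, and the automaton reads the colour and the actions. If $s$ is idle, each $i$ plays a fixed action of $A_i$ and $q$ is unchanged. Player $i$ observes the $\sim_i$-class of $s$, and $p$ holds when $q$ is rejecting. We call $\Sc$ \emph{$Y$-winnable} if
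\[
\M(\T,\Sc),(s_0,q_0)\models_{iY}\coal{P}\mathbf G\neg p .
\]

Every question $\M,s\models_{iY}\coal{P}\mathbf G\neg p$ with $P\neq\emptyset$ and $Y\in\{F,R\}$ can be put in this form. Take any partial order on $P$ such that $i\le j$ implies ${\sim_j}\subseteq{\sim_i}$, allow all menus, and let the colours be the states of $\M$. Let $L$ consist of the words with no prefix $(s_1,a_1)\cdots(s_t,a_t)$ in which $p$ holds at $s_t$ and each $s_{l+1}$ can follow $s_l$ when $P$ plays $a_l$. The scenario is the complete graph, with loops, on the states of $\M$, with the legal actions and equivalences of $\M$. A new vertex $s_0$ leads to the states that some member of $P$ cannot distinguish from $s$. Once the environment leaves the transition relation of $\M$ it can no longer cause a violation, so the two questions have the same answer.

\section{Runs, rules and handovers}

Fix $(P,\le)$ and $A$. We write $\up i=\{j\mid j\ge i\}$ and $\down i=\{j\mid j\le i\}$. A set $U\subseteq P$ is an \emph{up-set} if $\up i\subseteq U$ for all $i\in U$. Maps on letters are extended to words letter by letter, and a tuple of words of equal length is identified with a word of tuples.

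\begin{definition}
A \emph{system} consists of a finite alphabet $\Sigma$, observation maps $o_i:\Sigma\to O_i$ for $i\in P$, and a non-empty prefix-closed set $X\subseteq(\Sigma\times A)^*$ of \emph{runs}. For $i\le j$, the value $o_i(s)$ must be a function of $o_j(s)$.
\end{definition}

We denote a system by its set $X$, which need not be regular. For $x\in A^*$ let $x_i$ be the word of actions of player $i$. The \emph{$i$-views} of a word $w\in\Sigma^*$, of a pair $(w,x)$ and of a triple $(w,x,y)$ are, respectively,
\[
o_i(w),\qquad \bigl(o_i(w),(x_j)_{j\le i}\bigr),\qquad \bigl(o_i(w),(x_j,y_j)_{j\le i}\bigr).
\]
We write $\view_i$ in all three cases. For $i\le j$ the $j$-view determines the $i$-view. A \emph{rule} on a prefix-closed set of words, pairs or triples is a map $f$ from that set to $A^*$ that preserves lengths and prefixes, and whose component $f_i$ depends only on the $i$-view of the argument, for each $i$. So a rule on words is a strategy profile. A rule on triples is a strategy profile for players who are shown, round by round, their parts of two plans $x$ and $y$.

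\begin{definition}
Let $U$ be an up-set. A \emph{$U$-triple} of $X$ is a triple $(w,x,y)$ with $(w,x),(w,y)\in X$ and $x_j=y_j$ for all $j\notin U$. A \emph{$U$-blend} is a rule $f$ on the $U$-triples such that always
\[
(w,f(w,x,y))\in X\qquad\text{and}\qquad f_j(w,x,y)=x_j\ \text{ for } j\notin U.
\]
Two $U$-blends are \emph{adjacent} if there is an $i\in U$ such that their components outside $\up i$ coincide. A \emph{$U$-handover of length $n$} is a sequence $f^0,\dots,f^n$ of $U$-blends, each adjacent to the next, from $\fst(w,x,y)=x$ to $\snd(w,x,y)=y$.
\end{definition}

A task $\T$ defines a system $X_\T$. Its alphabet is $C\times\prod_i\Men_i$, and $o_i$ returns the menus of the players in $\down i$. A word is a run if all its actions belong to the menus of their rounds, and its colours and actions form a word of $L$.

\begin{definition}\label{def:flexible}
The task $\T$ is \emph{flexible} if $X_\T$ has a $U$-handover for every up-set $U$. A system is \emph{$(U,n)$-flexible} if it has a $W$-handover of length at most $n$ for every up-set $W\subseteq U$.
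\end{definition}

For $U=\emptyset$ we have $\fst=\snd$, and for $U=\up i$ the two are adjacent. Only up-sets with several minimal elements matter. Here are four examples.

\paragraph{Hierarchies.} If $\le$ is linear, every task is flexible.

\paragraph{Exact agreement.} Suppose that $i$ and $j$ are incomparable, have the actions $0$ and $1$ and all menus, and must always play the same action. The other players have a single action. Let $U=\up i\cup\up j$. No set $\up l$ with $l\in U$ contains both $i$ and $j$, so $\fst$ is adjacent only to itself and the task is not flexible. Hence the linear orders are the only ones on which all tasks are flexible, in line with \cite{FS05}.

\paragraph{Alarms.} Add to a linearly ordered team any number of guards, each incomparable with all other players. A guard plays $0$ or raises an alarm by playing $1$, and $L$ permits this only under certain colours. Suppose that adding a permitted alarm never takes a word out of $L$. This task is flexible. First the guards in $U$ pass one by one from $x_i$ to the letterwise maximum of $x_i$ and $y_i$. Then the team members in $U$ pass to $y$ together. Finally the guards pass one by one to $y_i$.

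\paragraph{Keeping a formation.} Let each $A_i$ be $\{0,\dots,d\}$, and let the menus be the intervals. Each player may change its action by at most $1$ per round and must stay in an interval specified by the colour. The colour also specifies pairs of players whose actions must differ by at most $1$. Put
\[
g_\theta(a,b)=
\begin{cases}
\max(a,\min(b,\theta)) & \text{if } 0\le\theta\le d,\\
\max(b,\min(a,2d-\theta)) & \text{if } d\le\theta\le 2d.
\end{cases}
\]
This value lies between $a$ and $b$, and changes by at most $1$ when each of $a,b,\theta$ changes by at most $1$. Let every player apply $g_\theta$ letterwise to its two plans, and let the players of $U$ take turns increasing their own $\theta$ from $0$ to $2d$. This is a handover, so the task is flexible for every order, even if no two players are comparable.

\section{Expressiveness}

Figure~\ref{fig:expr} shows how the semantics compare on the scenarios of a fixed task. Theorem~\ref{thm:memory} is the precise statement, and this section is devoted to its proof. A function is \emph{elementary} if it is bounded by a tower of exponentials of fixed height.

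\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Task & Winnable scenarios & Memory\\ \hline
flexible & $F_{\kappa(N)}=F=R$ & elementary in the number $N$ of vertices\\
not flexible & $F\subsetneq R$ & $t$ bits after $t+1$ rounds in some scenario
\end{tabular}
\caption{Finite memory and perfect recall for a fixed task}
\label{fig:expr}
\end{figure}

\begin{theorem}\label{thm:memory}
Let $\T$ be a task.
\begin{enumerate}
\item If $\T$ is flexible, there is an elementary function $\kappa$ such that every $R$-winnable scenario for $\T$ with $N$ vertices is $F_{\kappa(N)}$-winnable.
\item If $\T$ is not flexible, there is an $R$-winnable scenario for $\T$ with the following property. Every winning profile of transducers, even with infinitely many states, can reach at least $2^t$ tuples of memory states after $t+1$ rounds, for every $t$. In particular, this scenario is not $F$-winnable.
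\end{enumerate}
\end{theorem}

For the first part we start from the system of all safe runs of a game and remove redundant runs until none is left. If the game is winnable, what remains is a single winning profile. The handovers allow us to do this in a bounded number of stages, each of which increases the required memory by an elementary amount.

\subsection{Retracts and cores}

Let $X$ be a system and $U$ an up-set. A \emph{$U$-map} of $X$ is a map $f:X\to X$ of the form $f(w,x)=(w,f'(w,x))$, where $f'$ is a rule with $f'_j(w,x)=x_j$ for $j\notin U$. Adjacency of $U$-maps is defined as for blends. We use three simple facts.

\begin{itemize}
\item[(M1)] The $i$-view of $f(h)$ depends only on the $i$-view of $h$. Hence $f$ induces a map $f^{(i)}$ on $\view_i(X)$ that preserves lengths and prefixes. The $U$-maps are closed under composition, and $(fg)^{(i)}=f^{(i)}g^{(i)}$.
\item[(M2)] If two runs $(w,x)$ and $(w,y)$ agree on the players outside an up-set $W$, then so do their images under $f$. This is because $j\notin W$ implies $\down j\cap W=\emptyset$.
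\item[(M3)] There are finitely many runs of each length. So every sequence of $U$-maps has a pointwise convergent subsequence, and its limit is a $U$-map. The powers $f^{m!}$ converge to an idempotent $U$-map $f^\omega$, which is bijective exactly when $f$ is. If $f$ is surjective, then it is bijective, and its inverse $\lim_m f^{m!-1}$ is a $U$-map.
\end{itemize}

A \emph{$U$-retract} of $X$ is the image of an idempotent $U$-map, which is called a \emph{retraction}. It is again a system. A $U$-retract of a $U$-retract is a $U$-retract, and so is a $W$-retract for $W\subseteq U$. A \emph{$U$-core} of $X$ is a $U$-retract all of whose own $U$-maps are bijective.

Put $\lambda=1/(2|\Sigma||A|)$. The \emph{weight} of a set $Z$ of words over $\Sigma\times A$, or over the $i$-views of such letters, is $\|Z\|=\sum_{z\in Z}\lambda^{|z|}$. The words of length $t$ contribute at most $2^{-t}$. A proper subset has a smaller weight, and a length-preserving map does not increase weight. By (M3), each of $\|f(X)\|$ and $\|\view_i(f(X))\|$ attains a minimum as $f$ ranges over the $U$-maps. Since $f^\omega(X)\subseteq f(X)$, each minimum is attained by a retraction.

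\begin{lemma}\label{lem:retract}
Let $Y$ be a $U$-retract of $X$.
\begin{enumerate}
\item If $\|Y\|\le\|f(X)\|$ for all $U$-maps $f$ of $X$, then $Y$ is a $U$-core of $X$.
\item If $X$ is $(U,n)$-flexible, then so is $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the retraction. If a $U$-map $\beta$ of $Y$ were not surjective, then $\|\beta r(X)\|<\|Y\|$. This proves the first claim. For the second, restrict a $W$-handover of $X$ to the $W$-triples of $Y$ and apply $r$ to the resulting runs. Since $r$ fixes $Y$, the two ends are still $\fst$ and $\snd$. By (M1) and (M2), the terms are $W$-blends of $Y$ and consecutive terms are adjacent.
\end{proof}

\subsection{Cores of bounded width}

A \emph{public signal} for $U$ is a map $\gamma:\Sigma\to\Gamma$ such that $\gamma(s)$ is a function of $o_i(s)$ for every $i\in U$. For a run $h=(w,x)$ we put $\gamma(h)=\gamma(w)$. The \emph{residual} of $X$ at a word $h$ is $h^{-1}X=\{h'\mid hh'\in X\}$. The \emph{width} of $X$ with respect to $\gamma$ is
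\[
\sup_{z\in\Gamma^*}\ \bigl|\{h^{-1}X\mid h\in X,\ \gamma(h)=z\}\bigr| .
\]
It measures the memory needed to recognise $X$ when the public history is available for free.

\begin{proposition}\label{prop:core}
Fix $n$. For every up-set $U$ there is an elementary function $b_U$ with the following property. If $X$ is $(U,n)$-flexible and has width at most $k$ with respect to a public signal for $U$, then $X$ has a $U$-core of width at most $b_U(k)$ with respect to the same signal.
\end{proposition}

We first derive a consequence that is needed in the induction. Let $\dom(X)$ be the set of $w$ such that $(w,x)\in X$ for some $x$. A \emph{solution} of $X$ is a rule $\sigma$ on $\dom(X)$ with $(w,\sigma(w))\in X$ for all $w$. We say that $X$ \emph{fixes the players outside $U$} if $(w,x),(w,y)\in X$ implies $x_j=y_j$ for $j\notin U$. A \emph{$\gamma$-transducer} for $j$ has a finite set $M$ of states, an initial state and, for each $z\in\Gamma^*$, a \emph{table} $M\times O_j\to M\times A_j$. After the word $w$ it processes the next observation with the table of $\gamma(w)$.

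\begin{lemma}\label{lem:solution}
Suppose that Proposition~\ref{prop:core} holds for $U$. Let $X$ be $(U,n)$-flexible, of width at most $k$ with respect to a public signal $\gamma$ for $U$. If $X$ fixes the players outside $U$ and has a solution, then it has a solution in which every $j\in U$ uses a $\gamma$-transducer with $2^{b_U(k)}$ states.
\end{lemma}

\begin{proof}
Let $\sigma$ be a solution. Then $c(w,x)=(w,\sigma(w))$ is a $U$-map. Let $r$ be a retraction onto a $U$-core $Y$ of width at most $b_U(k)$. The restriction of $rc$ to $Y$ is a $U$-map of $Y$ and hence surjective. Thus $Y=\{r(w,\sigma(w))\mid w\in\dom(X)\}$, and by (M1) this is the graph of a solution.

For $j\in U$ and $u\in o_j(\dom(X))$ put
\[
\Res(u)=\{(w,x)^{-1}Y\mid (w,x)\in Y,\ o_j(w)=u\}.
\]
The word $u$ determines $z=\gamma(w)$. After numbering the at most $b_U(k)$ residuals that occur for each $z$, we can store $\Res(u)$ in one of $2^{b_U(k)}$ states. Let $o$ be the next observation, and consider all $Z\in\Res(u)$ and all one-letter words $(s,a)\in Z$ with $o_j(s)=o$. They all have the same $a_j$, which is the next action of $j$ in the solution. The residuals $(s,a)^{-1}Z$ form $\Res(uo)$. This defines the table of $z$.
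\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
We use induction on $|U|$. The only $\emptyset$-map is the identity, so we take $b_\emptyset(k)=k$.

\medskip\noindent
\textbf{Case 1: $U$ has at least two minimal elements.}
Then $\up i\subsetneq U$ for all $i\in U$. Let $b$ be the pointwise maximum of the functions $b_{\up i}$ for $i\in U$, and let $b^m$ be its $m$-fold iterate. Choose a $U$-map $e(w,x)=(w,e'(w,x))$ that minimises $\|e(X)\|$. Take a $U$-handover $f^0,\dots,f^n$, repeating a term if it is shorter, and put
\[
g_{0,l}(w,x)=\bigl(w,\ f^l(w,x,e'(w,x))\bigr).
\]
These are $U$-maps, consecutive ones are adjacent, $g_{0,0}$ is the identity and $g_{0,n}=e$.

We shorten this chain one step at a time. For $m=0,\dots,n$ we construct a $U$-retract $X_m$ of $X$ of width at most $b^m(k)$, and $U$-maps $g_{m,m},\dots,g_{m,n}$ of $X_m$, such that
\begin{itemize}
\item $g_{m,m}$ is the identity and consecutive maps are adjacent,
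\item $\|g_{m,n}(X_m)\|\le\|e(X)\|$.
\end{itemize}
We start with $X_0=X$. Let $m<n$. Being adjacent to the identity, $g_{m,m+1}$ is an $\up i$-map for some $i\in U$. By Lemma~\ref{lem:retract} and the induction hypothesis, $X_m$ has an $\up i$-core $X_{m+1}$ of width at most $b^{m+1}(k)$. Let $r$ be the retraction onto it. The restriction $\alpha$ of $r\,g_{m,m+1}$ to $X_{m+1}$ is an $\up i$-map of $X_{m+1}$, so it is invertible. For $l>m$ let $g_{m+1,l}$ be the restriction of $\alpha^{-1}r\,g_{m,l}$ to $X_{m+1}$. The first of these maps is the identity, adjacency is preserved by (M2), and the weight of the last image has not increased.

At the end $g_{n,n}$ is the identity, so $\|X_n\|\le\|e(X)\|$. By Lemma~\ref{lem:retract}, $X_n$ is a $U$-core of $X$. We take $b_U=b^n$.

\medskip\noindent
\textbf{Case 2: $U=\up i$.}
Let $U'=U\setminus\{i\}$, which is an up-set disjoint from $\down i$, and let $V=\view_i(X)$. A word $u\in V$ determines the public signal of the runs with view $u$, and we denote it by $\gamma(u)$. Choose an idempotent $U$-map $e(w,x)=(w,e'(w,x))$ such that $E=e^{(i)}(V)$ has the least weight among the sets $f^{(i)}(V)$ for $U$-maps $f$. The set $E$ is prefix-closed and is fixed pointwise by $e^{(i)}$. We shall replace it by an equally light set with few residuals.

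\smallskip\noindent
\emph{Step 1: the players above $i$ need little private memory.}
Define a system $X'$ with alphabet $\Sigma\times A$ and observation maps $\view_j$ by
\[
X'=\{(h,y)\mid h=(w,x)\in X,\ (w,y)\in X,\ y_j=e'_j(h)\text{ for all }j\notin U'\}.
\]
It fixes the players outside $U'$, and $e'$ is a solution of it. It is $(U',n)$-flexible: given a $W$-triple $((w,x),y,y')$ with $W\subseteq U'$, apply a $W$-handover of $X$ to $(w,y,y')$. This changes no player outside $U'$, so it stays in $X'$.

The map $\view_i$ is a public signal for $U'$ in $X'$. The residual of $X'$ at $(h,y)$ is determined by $\view_i(h)$, $h^{-1}X$ and $(w,y)^{-1}X$. Indeed, $e'_i$ depends only on the $i$-view, and $e'_j$ copies $x_j$ for $j\notin U$. As $\view_i(h)$ determines $\gamma(w)$, the width of $X'$ with respect to $\view_i$ is at most $k^2$.

Lemma~\ref{lem:solution} for $U'$ now gives a solution of $X'$, that is, a $U$-map $f$ of $X$ with $f^{(i)}=e^{(i)}$, in which each $j\in U'$ uses a $\view_i$-transducer with $K=2^{b_{U'}(k^2)}$ states. By the \emph{tables of $u\in V$} we mean the tables of these transducers at $u$, together with the map that sends each letter $\delta$ with $u\delta\in V$ to the last letter of $e^{(i)}(u\delta)$. The latter gives the new action of $i$. So $f$ is computed letter by letter, using the tables of $u$ after a run with $i$-view $u$.

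\smallskip\noindent
\emph{Step 2: the tables can be reused.}
The \emph{configuration} of $f$ after a run $h$ consists of $h^{-1}X$, $f(h)^{-1}X$ and the states of the transducers. Let $\Conf(u)$ be the set of configurations after runs with $i$-view $u$. The \emph{type} of $u\in V$ consists of $\gamma(u)$, $\Conf(u)$ and the truth value of $u\in E$. For each value of $\gamma(u)$ the number of types is at most
\[
\tau=2^{1+k^2K^{|P|}} .
\]
Put $\mu(u)=\|u^{-1}E\|$. Words of one type have the same length, so there are finitely many of them. In each type choose a representative with least $\mu$, and let $\overline u$ be the representative of the type of $u$. Define $\rho:V\to V$ by
\[
\rho(\varepsilon)=\varepsilon,\qquad \rho(u\delta)=\overline{\rho(u)\delta}.
\]
Let $g$ be computed like $f$, except that after a run with $i$-view $u$ it uses the tables of $\rho(u)$.

We claim, by induction on the length of $u\in V$, that $\rho(u)$ is defined, that $\gamma(\rho(u))=\gamma(u)$, and that the configurations of $g$ after runs with $i$-view $u$ form exactly $\Conf(\rho(u))$. This is clear for $\varepsilon$. Suppose it holds for $u$. The first components of the configurations determine which letters can come next, so $u\delta\in V$ if and only if $\rho(u)\delta\in V$. The next set of configurations is determined by the present set, the letter $\delta$ and the tables in use. These are the same for $g$ at $u$ as for $f$ at $\rho(u)$. Hence the next set is $\Conf(\rho(u)\delta)=\Conf(\rho(u\delta))$, and the claim follows.

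In particular $g(h)^{-1}X$ is never empty, so $g(h)\in X$ for all $h\in X$. Every player in $U$ can compute $\rho(\view_i(h))$ from its own view. Therefore $g$ is a $U$-map.

Let $D=\{u\in V\mid\rho(u)\in E\}$. For $u\in V$ we have
\begin{equation}\label{eq:D}
u\delta\in D\iff \rho(u)\delta\in E .
\end{equation}
So $D$ is prefix-closed, and it contains $\varepsilon$. By construction $g^{(i)}(u\delta)=g^{(i)}(u)\,\delta'$, where $\delta'$ is the last letter of $e^{(i)}(\rho(u)\delta)$. If $u\in D$, then $e^{(i)}(\rho(u)\delta)=\rho(u)\delta'\in E$. By \eqref{eq:D} we get $u\delta'\in D$, and $\delta'=\delta$ whenever $u\delta\in D$. Thus $g^{(i)}$ fixes $D$ pointwise, and maps every $u\delta\in V$ with $u\in D$ into $D$. By induction on $t$, its $t$-th power maps all words of length $t$ in $V$ into $D$. Hence $(g^\omega)^{(i)}(V)=D$.

Next we show that $\|D\|\le\|E\|$. For $u\in D$ let $\nu_t(u)$ be the weight of the set of words of length less than $t$ in $u^{-1}D$. Then $\nu_t(u)\le\mu(\rho(u))$ by induction on $t$, since $\nu_0(u)=0$ and
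\[
\nu_{t+1}(u)=1+\lambda\sum_{\delta:\,u\delta\in D}\nu_t(u\delta)
\le 1+\lambda\sum_{\delta:\,u\delta\in D}\mu(\rho(u\delta))
\le 1+\lambda\sum_{\delta:\,\rho(u)\delta\in E}\mu(\rho(u)\delta)
=\mu(\rho(u)).
\]
The second inequality uses \eqref{eq:D} and the choice of representatives. Taking $u=\varepsilon$ and $t\to\infty$ gives $\|D\|\le\|E\|$.

\smallskip\noindent
\emph{Step 3: the core.}
Let $X_D=\{h\in X\mid\view_i(h)\in D\}$. By \eqref{eq:D} and the definition of $\rho$, the set $u^{-1}D$ is determined by the representative $\rho(u)$. So $X_D$ has width at most $k\tau$ with respect to $\gamma$. It is $(U',n)$-flexible, because $W$-blends with $W\subseteq U'$ do not change $i$-views. By the induction hypothesis it has a $U'$-core $Y$ of width at most $b_{U'}(k\tau)$, with a retraction $r$. Since $r$ does not change $i$-views, $\view_i(Y)=D$. Moreover, $\varphi=r\,g^\omega$ is a $U$-map of $X$ with image contained in $Y$.

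Let $\beta$ be any $U$-map of $Y$. Then $(\beta\varphi)^{(i)}(V)\subseteq\beta^{(i)}(D)\subseteq D$. The first of these sets has weight at least $\|E\|\ge\|D\|$, so $\beta^{(i)}(D)=D$. Thus $\beta^{(i)}$ permutes the words of each length in $D$, and $(\beta^\omega)^{(i)}$ is the identity. This means that $\beta^\omega$ is a $U'$-map of $Y$. It is therefore bijective, and so is $\beta$.

In particular, the restriction $\alpha$ of $\varphi$ to $Y$ is bijective, and $\alpha^{-1}\varphi$ is a retraction of $X$ onto $Y$. Hence $Y$ is a $U$-core of $X$. We take $b_U(k)=b_{U'}(k\tau)$, which is elementary in $k$.
\end{proof}

\subsection{Bounded memory is enough for flexible tasks}

We prove the first part of Theorem~\ref{thm:memory}. Let $\T$ be flexible, with handovers of length at most $n$, and let $\Sc$ be an $R$-winnable scenario with $N$ vertices. Define a system $X$ whose letters are the vertices, where $o_i$ gives the $\sim_i$-class. Its runs are the finite paths from $s_0$, including the empty one, together with legal actions such that the non-idle rounds spell a word of $L$. Since $\Sc$ is winnable, $\dom(X)$ contains all these paths, and the solutions of $X$ are the winning profiles.

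With respect to a constant public signal, $X$ has width at most $N|Q|$. It is also $(P,n)$-flexible. Indeed, take a $U$-triple of $X$, delete the idle rounds and replace each vertex by its colour and menus. This gives a $U$-triple of $X_\T$. Its $i$-view depends only on the original $i$-view, because $i$ observes idleness and the menus of the players in $\down i$. So we can apply the handover of $X_\T$ and put the idle rounds back.

By Proposition~\ref{prop:core} and Lemma~\ref{lem:solution} for $U=P$, there is a winning profile of transducers with $K=2^{b_P(N|Q|)}$ states whose tables depend only on the round number. Let $Z_t$ be the set of pairs of a game state and a tuple of memory states that can occur at the start of round $t\ge0$. The set $Z_{t+1}$ is determined by $Z_t$ and the tables of round $t$. There are $t<t'\le 2^{N|Q|K^{|P|}}$ with $Z_t=Z_{t'}$.

Let each player keep a round counter, reset it to $t$ whenever it reaches $t'$, and use the table indicated by the counter. Only the sets $Z_0,\dots,Z_{t'-1}$ occur, each with its original tables, so the actions are legal and $p$ is avoided. Table entries that are never used can be set to legal actions. This gives a winning profile with at most
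\[
\kappa(N)=K\cdot 2^{N|Q|K^{|P|}}
\]
memory states per player. \qed

\subsection{Linear memory is needed for all other tasks}

A \emph{word graph} $H$ consists of a finite alphabet $\Lambda$, two disjoint regular sets $I_0,I_1\subseteq\Lambda^*$, and a relation $\to$ between words of equal length that is recognised by a finite automaton reading pairs of letters. Its \emph{components} are the connected components of $\Lambda^*$ when the directions of edges are ignored.

Given a task $\T$, a non-empty up-set $U=\{j_1,\dots,j_r\}$ and a word graph $H$, we build a scenario $\Sc_H$. After $s_0$ it has two phases.

\begin{itemize}
\item The first phase is idle. The environment chooses $\ell\in\{0,\dots,r\}$ and spells two words $c,c'$ of equal length, one pair of letters per round. Player $j_m$ is \emph{dealt} $c'$ if $m\le\ell$, and $c$ otherwise. Player $i$ observes the letters dealt to the players in $U\cap\down i$.
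\item If $c=c'$ or $c\to c'$, the environment may start the second phase. It spells a $U$-triple $(w,x,y)$ of $X_\T$, one letter per round, and the colour of the round is the one given by $w$. Player $i$ observes the current letter of the $i$-view of the triple. For each $j\in U\cap\down i$ it also observes whether the word dealt to $j$ lies in $I_0$, in $I_1$ or in neither. If $i\notin U$ or its word lies in $I_0$, its menu contains only the current letter of $x_i$. If its word lies in $I_1$, its menu contains only the current letter of $y_i$. Otherwise its menu is the one given by $w$.
\end{itemize}

The environment may move to an idle sink at any time. All players observe whether the play is at $s_0$, in the first phase, in the second phase or in the sink, and there are no further observations. All the sets involved are regular, including the set of $U$-triples. So $\Sc_H$ is a finite scenario for $\T$ and can be computed from $H$. We call two blends \emph{connected} if a finite sequence of adjacent blends joins them.

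\begin{lemma}\label{lem:gadget}
The scenario $\Sc_H$ has the following properties.
\begin{enumerate}
\item If some union $J$ of components contains $I_0$ and avoids $I_1$, then $\Sc_H$ is $R$-winnable. If $J$ is also regular, then $\Sc_H$ is $F$-winnable.
\item Fix a winning profile, and let $f_c$ give its actions in the second phase when all players of $U$ are dealt $c$. Then $f_c$ is a $U$-blend. It is connected to $\fst$ if the component of $c$ meets $I_0$, and to $\snd$ if that component meets $I_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, let $i\in U$ follow $x_i$ if its word is in $J$, and $y_i$ otherwise. This respects the menus. The words dealt in one play lie in one component, and $x$ and $y$ agree outside $U$. So the coalition as a whole plays $x$ or plays $y$, and both are safe. If $J$ is regular, the strategies need finite memory.

For the second claim, fix a deal $(c,c',\ell)$ after which the second phase may start. The actions in that phase form a rule on $U$-triples, which depends only on the words dealt to the players. It is a $U$-blend, because the profile wins, the actual menus are contained in those of $w$, and the players outside $U$ must follow $x$. Increasing $\ell$ by one changes only the word of $j_{\ell+1}$, and nobody outside $\up j_{\ell+1}$ can see this. The two blends are therefore adjacent. Letting $\ell$ run from $0$ to $r$ shows that $f_c$ and $f_{c'}$ are connected whenever $c\to c'$. Finally, the menus force $f_c=\fst$ for $c\in I_0$ and $f_c=\snd$ for $c\in I_1$.
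\end{proof}

We now prove the second part of Theorem~\ref{thm:memory}. Choose $U$ such that $\fst$ and $\snd$ are not connected. Let $\Lambda=\{0,1,\#\}$. For $u,v\in\{0,1\}^*$, $a\in\{0,1\}$ and $m\ge1$ put
\[
u\,a\,\#^m\,a\,v\ \to\ u\,\#^{m+2}\,v .
\]
Let $I_0=\#^+$, and let $I_1$ consist of the words $u\,a\,\#^m\,(1-a)\,v$. From every word the relation leads deterministically to a final word without successor, and all words of a component have the same final word. The words of $I_0\cup I_1$ are final. So no component meets both sets, and $\Sc_H$ is $R$-winnable by Lemma~\ref{lem:gadget}.

Fix a winning profile of transducers and two distinct words $u,u'\in\{0,1\}^t$. Let $v$ be the reversal of $u$, and put $c=u\,0\#0\,v$ and $c'=u'\,0\#0\,v$. Then $c$ leads to $I_0$ and $c'$ leads to $I_1$. By Lemma~\ref{lem:gadget}, $f_c$ is connected to $\fst$ and $f_{c'}$ to $\snd$, so $f_c\ne f_{c'}$. Neither word lies in $I_0\cup I_1$, so after the first $t+1$ rounds the two deals produce identical observations. Hence the tuples of memory states after these rounds differ. This gives $2^t$ different tuples. \qed

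\section{Model-checking}

For a fixed task, the model-checking problem with $iY$ semantics asks whether a given scenario is $Y$-winnable. The results are listed in Figure~\ref{fig:mc}.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||l|l}
 & Flexible task & Any other task\\ \hline
$\models_{iF}$ & Elementary & Undecidable\\
$\models_{iR}$ & Elementary & Undecidable
\end{tabular}
\caption{Model-checking $\coal{P}\mathbf G\neg p$ on the scenarios of a fixed task}
\label{fig:mc}
\end{figure}

\begin{theorem}\label{thm:mc}
Let $\T$ be a task.
\begin{enumerate}
\item If $\T$ is flexible, then $F$-winnability and $R$-winnability of its scenarios coincide and are decidable in elementary time.
\item If $\T$ is not flexible, then every set of $R$-winnable scenarios for $\T$ that includes all $F$-winnable ones is undecidable.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:memory}, this gives the four equivalent conditions of the introduction.

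\subsection{Using the memory bound}

Let $\T$ be flexible. By Theorem~\ref{thm:memory} it suffices to try all profiles of transducers with $\kappa(N)$ states. For each profile we check whether $p$ is reachable in its product with $\M(\T,\Sc)$, as in the bounded-memory algorithm of \cite{Ves13}. This takes elementary time, where the height of the tower depends on $\T$, and proves the first part of Theorem~\ref{thm:mc}. \qed

\subsection{Undecidability for tasks that are not flexible}

Choose $U$ such that $\fst$ and $\snd$ are not connected. Consider deterministic Turing machines that start on an empty semi-infinite tape and never move off its left end. No decidable set of such machines contains all those that halt and reject while excluding all those that halt and accept.

Given a machine, we build a word graph in which steps can be undone, using the history tape of \cite{Ben73}. A \emph{record} is a word with two tracks, both padded with blanks. The first track holds a configuration and the second a list of instructions. An instruction consists of the old state, the symbol read, the new state, the symbol written and the direction of the move. For records of equal length we put $c\to c'$ if $c'$ is obtained by executing one instruction and appending it to the list. A finite automaton can check this. Let $I_0$ contain the records with the initial configuration and an empty list, and let $I_1$ contain the records in the accepting state. We may assume that the initial state is not a halting state.

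A record has at most one predecessor, since its last instruction tells how to undo the step. The records of $I_0$ have none. Hence the set $J$ of records reachable from $I_0$ is a union of components.

If the machine accepts, a sufficiently long record of $I_0$ leads to $I_1$. A winning profile would then connect $\fst$ to $\snd$ by Lemma~\ref{lem:gadget}, so $\Sc_H$ is not $R$-winnable. If the machine rejects, then $J$ avoids $I_1$ and consists of finitely many records with arbitrary additional padding. So $J$ is regular and $\Sc_H$ is $F$-winnable. A decidable set as in the second part of Theorem~\ref{thm:mc} would therefore separate the rejecting machines from the accepting ones. \qed

\subsection{Recognising flexible tasks}

Unlike the information fork criterion, our criterion cannot be replaced by a decidable one.

\begin{proposition}\label{prop:meta}
The set of flexible tasks is recursively enumerable. It is undecidable, even for two players. It is decidable for tasks with $L=B^*$, where $B\subseteq C\times A$.
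\end{proposition}

\begin{proof}
If $L=B^*$, a handover restricts to the triples of length one. Conversely, a handover for these triples can be applied in each round separately. There are finitely many blends on triples of length one, so flexibility can be checked.

For enumerability, fix a non-empty up-set $U$. Let $H_n$ be the path $0\to1\to\dots\to n+2$ on one-letter words, with $I_0=\{0\}$ and $I_1=\{n+2\}$. If $\Sc_{H_n}$ is winnable, there is a $U$-handover by Lemma~\ref{lem:gadget}. Conversely, let $f^0,\dots,f^n$ be a $U$-handover in which $f^{m-1}$ and $f^m$ agree outside $\up i_m$. The one-letter deals form a sequence in which the players of $U$ take turns increasing their numbers. Use $f^0$ at first, and pass from $f^{m-1}$ to $f^m$ at the deal where the number of $i_m$ becomes $m+1$. After deals of other lengths use $\fst$. The one-letter deals that look alike to a player $i$ form an interval of the sequence, within which no number in $\down i$ changes. So the strategy of $i$ is well defined. The menus are respected, because $f^0$ is used while anybody holds $0$, and $f^n$ is used once anybody holds $n+2$. Thus $\Sc_{H_n}$ is $R$-winnable. By Theorem~\ref{thm:memory}, a task is flexible if and only if for each non-empty up-set $U$ some $\Sc_{H_n}$ is $F$-winnable. This condition is semi-decidable.

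For undecidability we use Hooper's theorem \cite{Hoo66}: it is undecidable whether a deterministic Turing machine has an infinite computation from some configuration on a two-way infinite tape with arbitrary contents. By compactness, this happens exactly when the machine has arbitrarily long computations. Encode configurations on finite pieces of tape as words over an alphabet $\Lambda$ disjoint from $\{0,1\}$, and write $c\to d$ for a step that stays inside the piece.

Take two incomparable players with actions $\Lambda\cup\{0,1\}$ and all menus. Let $C=\Lambda^2\cup\{\mathit{step},\mathit{copy}\}$, and let $L$ consist of the prefixes of the following words. First come rounds with colours $(a,b)\in\Lambda^2$, in which player 1 plays $a$ and player 2 plays $b$. In this way the players spell words $c$ and $d$. In one last round they play bits $\beta_1$ and $\beta_2$. Either its colour is $\mathit{step}$, with $c\to d$ and $\beta_1\le\beta_2$, or its colour is $\mathit{copy}$, with $c=d$ and $\beta_2\le\beta_1$.

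Consider the graph with edges from $(1,c)$ to $(2,d)$ when $c\to d$, and from $(2,c)$ to $(1,c)$ for all $c$. The task says that the bits must not decrease along an edge. By Hooper's theorem it is undecidable whether the directed walks of this graph have bounded length. We show that they do exactly when the task is flexible. Only $U=\{1,2\}$ needs attention.

Suppose the walks are bounded, and let the height of a node be the length of the longest walk starting there. In the last round, each player knows its node from its view. Group the nodes by height and player, which gives finitely many groups. In increasing order of height, let one group at a time replace its last bit of $x$ by the maximum of its last bits of $x$ and $y$. Then, in decreasing order of height, let one group at a time pass to its last bit of $y$. Edges lead to smaller heights, so no constraint is violated. This is a handover.

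Conversely, suppose there is a handover of length $n$. For a node $z$ incident to an edge, consider the view in which all menus are full, both plans spell the word of $z$, and the last bit is $0$ in $x$ and $1$ in $y$. Let $m(z)\in\{1,\dots,n\}$ be the index of the first blend that outputs $1$ in the last round of this view. An edge from $z$ to $z'$ gives a triple with these two views, so $m(z')\le m(z)$. Equality is impossible, because each step of the handover changes only one player. Hence the walks are bounded.
\end{proof}

Applied to a machine that always moves right, the last construction gives a task that is not flexible, although its restriction to any fixed number of rounds is. So flexibility is stronger than flexibility at every finite horizon: the length of the handovers must be bounded uniformly in the horizon.

\section{Concluding Remarks}

We have classified the regular safety tasks, for any number of players and any partial order of information, by the memory that they require and by the decidability of their model-checking problem. The two classifications agree. For a fixed task, restricting to finite memory never turns an undecidable problem into a decidable one, and in the decidable cases bounded-memory semantics with an elementary bound already coincides with perfect recall.

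The theorems concern all scenarios of a task, and the lower bounds use idle rounds and singleton menus. A task that is not flexible may still be decidable on a smaller class of scenarios. We have not treated liveness. Handovers can be defined for $\omega$-regular tasks, but a limit of winning profiles need not be winning, so our construction of cores does not apply. Whether the dichotomy extends to such tasks remains open.

\end{document}
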